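# A Müntz–Szász Dichotomy for Strategyproof Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with strategic labels when the designer is unsure how agents weigh risk. Each agent minimizes the expected $p$-th power of their own prediction error. The designer knows only a set $P$ containing $p$, collects only labels, and fits $d$ unconstrained coefficients. Huang et al. (2026) showed that the best deterministic squared-error ratio is $d+1$, and that randomization beats it for each known $p\ne2$.

We determine the sets $P$ for which this advantage survives in high dimension. If $2\in P$ or $\sum_{p\in P,\,p>1}(p-1)/p^2=\infty$, the optimal randomized ratio is exactly $d+1$ for every $d$. This covers every interval of positive length that reaches above $1$. For every other $P$, there exists a single mechanism that is truthful for all $p\in P$ and has ratio $O_P(\log^8(2d))$. If agents may also report their exponents, a polylogarithmic ratio is attainable on every compact interval in $(1,\infty)$ that avoids $2$.

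## 1 Introduction

People who supply training labels often care about the predictions made for them. Strategyproof learning asks for rules under which nobody improves their own prediction by lying. The price of this requirement is the factor by which squared error must exceed that of least squares.

For linear regression with $d$ coefficients, Huang, Pan, Mitzenmacher, Tambe and Chen (2026) proved that the deterministic price is $d+1$. They also studied lotteries, for agents who minimize the expected $p$-th power of their error. At $p=2$ the price remains $d+1$. At every other exponent it is strictly smaller, and at $p=1$ it is below $2$. Squared loss thus appears to be an isolated exception.

The probabilities in their lotteries, however, depend on $p$. The exponent describes an attitude toward risk, which a designer can usually only estimate. Suppose it is known to lie in $[1,1.01]$, or in $[3,3.01]$. Each exponent in these ranges permits an improvement, and none is near $2$. We ask whether one mechanism can deliver an improvement for all of them.

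**Our results.** It cannot, and we characterize the sets of exponents for which this happens. Call $P\subseteq(0,\infty)$ *rich* if

$$
2\in P\qquad\text{or}\qquad \sum_{p\in P,\ p>1}\frac{p-1}{p^2}=\infty,
$$

and *thin* otherwise. Throughout, the coefficients are unconstrained. Table 1 collects the bounds.

First, for rich $P$, no mechanism that collects only labels beats $d+1$ in the worst case (Theorem 3.1). For $p>1$, truthfulness imposes an equation that is analytic in $p$. If it holds on a rich set, it also holds at $p=2$, even when no agent has squared loss.

Second, for thin $P$, the price is at most polylogarithmic in $d$ (Theorem 3.7). Thin sets include $(0,1]$, all finite sets avoiding $2$, and the perfect squares. In contrast, the odd primes are rich. No fixed set has an intermediate price such as $\sqrt d$. The proof rests on a general tool for prescribing the entire error distribution of every agent whose report is used.

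Third, the barrier already appears for small finite sets. For $k$ equally spaced exponents in $[3,4]$, the price is $d^{o(1)}$ when $k=o(\log d)$. It exceeds $d$ once $k$ is a large enough multiple of $\log(2d)$ (Corollary 3.8).

Finally, one extra question can remove the barrier. If agents report their exponents along with their labels, both can be elicited at polylogarithmic price on any compact interval in $(1,\infty)$ that avoids $2$ (Theorem 4.1). Our upper bounds are existence results, and we make no claim about running time.

**Table 1.** Worst-case ratios with $d$ unconstrained coefficients. The first row is tight.

| Agents report | Possible exponents | Approximation ratio |
|---|---|---|
| Label | Rich $P$ | $d+1$ |
| Label | Thin $P$ | $O_P(\log^8(2d))$ |
| Label and exponent | $[a,b]\subset(1,\infty)\setminus\{2\}$ | $O_{a,b}(\log^8(2d))$ |

### 1.1 Related work

**Strategic regression.** Truthful regression was developed by Perote and Perote-Peña (2004), Dekel et al. (2010) and Chen et al. (2018). The closest work is Huang et al. (2026), which treats one known exponent at a time. Their upper bound is linear in $d$ for $p\ne1$. For $P=\{1\}$ it is tight and better than ours. Our lower bound uses their hard design and their averaging over translations. The new step derives the squared-loss incentive identity from other exponents. The use of exact fits to deter small lies also appears in their mechanisms and in Feldman and Wilf (2013).

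**Uncertain risk attitudes.** Gibbard (1977) and Ehlers et al. (2002) require truthfulness for every utility function consistent with an ordinal preference. Our families of losses are much smaller. With payments, robustness to risk attitudes can often be obtained without changing the allocation rule (Dughmi and Peres, 2012; Pomatto et al., 2020). Here there are no payments.

**Approximation, sampling and coupling.** Our series comes from the full Müntz theorem (Borwein and Erdélyi, 1996). One case of the lower bound adapts Landau's argument on Laplace transforms of positive measures (Widder, 1941). Like Dereziński and Warmuth (2017), we fit from few labels. We select them by a variant of the maximum-volume principle (Gu and Eisenstat, 1996), and we use a correction scheme modeled on the golfing scheme of Gross (2011). Coupling given marginals on a hyperplane is known as joint mixability (Wang and Wang, 2016). We prove the version for subspaces that we need.

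## 2 Model and preliminaries

**Data and social objective.** The public design $X\in\mathbb R^{n\times d}$ has full column rank and rows $x_i^\top$. Agent $i$ privately holds a label $y_i$. A mechanism is a measurable map from reports $y$ to the law of a prediction vector $Z(y)\in L=\operatorname{col}(X)$. It has *ratio* $c$ if, for all $y$,

$$
\mathbb E\|Z(y)-y\|^2\le c\operatorname{OPT}(y),\qquad \operatorname{OPT}(y)=\min_{z\in L}\|z-y\|^2 .
$$

Vector norms are Euclidean, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector.

**Individual incentives.** For nonempty $P\subseteq(0,\infty)$, a mechanism is *$P$-SPIE* (strategyproof in expectation) if

$$
\mathbb E|Z_i(y)-y_i|^p\le \mathbb E|Z_i(t,y_{-i})-y_i|^p\qquad\text{for all } p\in P\text{ and all } i,y,t .
$$

It makes no difference whether the agents share an exponent. Let $R_d(P)$ be the supremum, over designs with $d$ columns, of the infimum ratio of a $P$-SPIE mechanism. Huang et al. (2026, Theorem 3.1) give a deterministic strategyproof mechanism with ratio $d+1$ on every design. Hence $R_d(P)\le d+1$ for all $P$.

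We write $\psi_p(w)=\operatorname{sgn}(w)|w|^{p-1}$, with $\psi_p(0)=0$.

**Thin sets.** Let $\gamma(P)\le1$ be the distance in $C[0,1]$ from the function $x$ to $\operatorname{span}\{x^{p-1}:p\in P,\ p>1\}$. Appendix A deduces the following from the Müntz theorem.

**Lemma 2.1.** *If $P$ is thin, then $\gamma(P)>0$. Moreover, there is an odd signed measure $\nu$ on $[-1,1]$, of total variation $1$, with*

$$
\int w\,d\nu=\gamma(P),\qquad \int\psi_p\,d\nu=0\quad(p\in P,\ p>1).
$$

Adding a multiple of $\nu$ to an error distribution moves its mean. It changes neither the loss nor the marginal incentive of an agent with exponent $p\in P$, $p>1$.

## 3 Strategyproofness for a set of exponents

### 3.1 Rich sets: a tight lower bound

**Theorem 3.1 (Randomization does not help on rich sets).** *If $P$ is rich, then $R_d(P)=d+1$ for every $d\ge1$.*

Take $n=d+1$ and a design with $L=\mathbf 1^\perp$, so that $\operatorname{OPT}(y)=(\sum_iy_i)^2/n$. Consider a $P$-SPIE mechanism with ratio $c\le n$. We must show that $c=n$.

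Fix an agent $i$ and a profile $y$ with sum $1$. For $s\in[0,1]$, the profile $y^s=y-(1-s)e_i$ has sum $s$. Let $\xi_s=y^s_i-Z_i(y^s)$ be the agent's error there.

Accuracy gives $\xi_0=0$ and $\mathbb E\xi_s^2\le1$. At $y^s$, the agent can secure an error of exactly $s$ by reporting $y_i^0$. So $\mathbb E|\xi_s|^p\le1$ for $p\in P$. Put $M=\sup(P\cup\{2\})\in[2,\infty]$. Jensen's inequality and Fatou's lemma give

$$
\mathbb E|\xi_s|^u\le1\qquad\text{for all finite }u\in(0,M]. \tag{1}
$$

Define

$$
G(z)=\mathbb E|\xi_1|^z,\qquad H(z)=z\int_0^1\mathbb E\,\psi_z(\xi_s)\,ds .
$$

By (1), $G$ is holomorphic and bounded by $1$ on $0<\operatorname{Re}z<M$. Likewise, $H(z)/z$ is holomorphic and bounded by $1$ on $1<\operatorname{Re}z<M+1$. Therefore

$$
\Phi(z)=\frac{G(z)-H(z)}z\quad\text{satisfies}\quad|\Phi|\le2\quad\text{on }1<\operatorname{Re}z<M. \tag{2}
$$

**Lemma 3.2 (Envelope identity).** *$G(p)=H(p)$ for every $p\in P$ with $p>1$.*

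*Proof.* Let $g(s)=\mathbb E|\xi_s|^p$. Truthfulness gives $g(s')\le\mathbb E|\xi_s+s'-s|^p$, with equality at $s'=s$. By Minkowski's inequality, $g^{1/p}$ is $1$-Lipschitz, so $g$ is Lipschitz on $[0,1]$. The upper bound is differentiable in $s'$ because $p>1$. Hence $g'(s)=p\,\mathbb E\psi_p(\xi_s)$ at each interior point where $g'$ exists. Integrate from $g(0)=0$. ∎

**Lemma 3.3 (Continuation to squared loss).** *If $P$ is rich, then $G(2)=H(2)$.*

*Proof.* If $2\in P$, this is Lemma 3.2. Otherwise the series diverges, and it suffices to show $\Phi\equiv0$. (When $M=2$, then let $z\uparrow2$ and use dominated convergence.) We use Blaschke's theorem: a bounded holomorphic function on the unit disc with distinct zeros $w_j$ satisfying $\sum_j(1-|w_j|)=\infty$ vanishes identically.

*Case 1: $M=\infty$.* The map $w=(z-2)/z$ sends $\operatorname{Re}z>1$ onto the disc, and $1-|w(p)|\ge(p-1)/p^2$. Blaschke's theorem applies.

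*Case 2: $M<\infty$ and $P$ has no accumulation point in $(1,M]$.* Only finitely many exponents are at least $3/2$, so $\sum_{p\in P\cap(1,3/2)}(p-1)=\infty$. Apply Blaschke's theorem in the disc $|z-3/2|<1/2$.

*Case 3: $M<\infty$ and $P$ accumulates in $(1,M)$.* Apply the identity theorem.

*Case 4: $M<\infty$ and $P$ accumulates at $M$.* We show that $G$ extends past $M$. Put

$$
G_+(z)=\mathbb E\big[|\xi_1|^z;\ |\xi_1|>1\big],\qquad F(z)=H(z)-\mathbb E\big[|\xi_1|^z;\ |\xi_1|\le1\big].
$$

The function $F$ is holomorphic on $|z-M|<1$. It equals $G_+$ along a real sequence increasing to $M$. By repeated use of Rolle's theorem, for each $j$ the derivatives $F^{(j)}$ and $G_+^{(j)}$ also agree along a sequence increasing to $M$. Monotone convergence gives

$$
\mathbb E\big[|\xi_1|^M\log^j|\xi_1|;\ |\xi_1|>1\big]=F^{(j)}(M).
$$

Multiply by $2^{-j}/j!$ and sum these nonnegative terms. The result is $G_+(M+\frac12)=F(M+\frac12)<\infty$. So $G$ is holomorphic for $0<\operatorname{Re}z<M+\frac12$, and the identity theorem applies at $M$. ∎

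The last step is the averaging argument of Huang et al., with an error term that we use later.

**Lemma 3.4 (Averaging).** *If $G(2)\ge H(2)-\eta$ for every agent $i$ and every $y$ with sum $1$, then $c\ge n(1-n\eta)$.*

*Proof.* Write $b_i(v)=v_i-\mathbb EZ_i(v)$. Then $|b_i(v)|\le1$ whenever the sum of $v$ lies in $[0,1]$. Adding the hypothesis over agents gives

$$
\frac cn\ge2\int_0^1\sum_ib_i\big(y-(1-s)e_i\big)\,ds-n\eta .
$$

Take $y=W+\mathbf 1/n$, with $W$ uniform on the ball of radius $T$ in $L$. Then

$$
y-(1-s)e_i=W-(1-s)(e_i-\mathbf 1/n)+s\mathbf 1/n .
$$

The middle term lies in $L$ and has norm at most $1$. Deleting it changes the law of the profile by $o(1)$ in total variation as $T\to\infty$, uniformly in $s$. After the deletion all agents share one profile, and $\sum_ib_i(W+s\mathbf 1/n)=s$. Thus $c/n\ge2\int_0^1s\,ds-n\eta$. ∎

Lemmas 3.3 and 3.4, with $\eta=0$, prove Theorem 3.1.

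### 3.2 Thin sets: a polylogarithmic upper bound

An agent's incentives depend only on the law of their own error. We therefore design these laws one agent at a time and then realize them together by a random linear predictor.

**Prescribing error laws.** Let $\mathsf U$ be the uniform law on $[-1,1]$. Call a probability law $\mu$ on $[-1,1]$ *admissible* if $\mu\ge\mathsf U/24$ and $\int|w|\,d\mu\le1/4$.

For $0<\gamma\le1$, a *$\gamma$-scheme* consists of a set $S$ of agents and, for each $i\in S$, two functions of $y_S$. The *mean* $r_i$ is linear. The *scale* $\sigma_i$ is the square root of a positive semidefinite quadratic form. They must satisfy

$$
|r_i(y)|\le\frac{\gamma}{96}\,\sigma_i(y)\quad\text{for all }y,\qquad \sigma_i(e_i)\le\frac\gamma{24}. \tag{3}
$$

The second condition says that agents have little control over their own scale.

**Proposition 3.5 (Prescribed errors).** *For every design and every $0<\gamma\le1$, there is a finite, report-independent lottery over $\gamma$-schemes with the following property. For each $i\in S$ with $\sigma_i(y)>0$, choose any admissible law $\mu_i$ with mean $r_i(y)/\sigma_i(y)$. Then there is a random $Z\in L$ such that:*

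1. *The law of $Z$ is a measurable function of the scheme, of $y_S$, and of the laws $\mu_i$.*
2. *For $i\in S$, the error $y_i-Z_i$ is distributed as $\sigma_i(y)W$ with $W\sim\mu_i$. It is zero if $\sigma_i(y)=0$.*
3. *Averaged over the scheme, $\mathbb E\|Z-y\|^2\le C\gamma^{-6}\log^8(2d)\operatorname{OPT}(y)$, where $C$ is an absolute constant.*

Appendix B contains the proof. It selects at most $2d$ agents whose labels predict everyone else's labels well, but predict one another's poorly. Their errors can then be drawn almost independently, while a small random subset absorbs the linear constraints.

**Mechanism: tilted errors.** Let $P$ be thin, let $\gamma=\gamma(P)$, and take $\nu$ from Lemma 2.1. Write $\mathsf R_a$ for the uniform law on $\{-a,a\}$, and set

$$
f=\tfrac34\delta_0+\tfrac1{12}\big(\mathsf U+\mathsf R_1+|\nu|\big),\qquad m_p=\int|w|^p\,df\le\tfrac14 .
$$

Draw a $\gamma$-scheme and apply Proposition 3.5 with

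$$
\mu_i(dw)=(1+v_iw)\,f(dw)+\theta_i\,\nu(dw),\qquad v_i=\frac{\partial\sigma_i}{\partial y_i},\qquad \theta_i=\frac{r_i/\sigma_i-v_im_2}{\int w\,d\nu}. \tag{4}
$$

The tilt $v_i$ offsets the agent's influence on their scale. The term $\theta_i\nu$ then restores the required mean.

Since $\sigma_i$ is a seminorm, $|v_i|\le\sigma_i(e_i)$. So (3) gives

$$
|v_i|\le\gamma/24,\qquad |r_i/\sigma_i-v_im_2|\le\gamma/48. \tag{5}
$$

Hence $|\theta_i|\le1/48$ and $\mu_i\ge f/2$. Both perturbations in (4) are odd, so $\mu_i$ is a probability law under which $|W|$ has the same law as under $f$. In particular, $\mu_i$ is admissible, and its mean is $r_i/\sigma_i$.

**Strategyproofness.** For $p>1$, define

$$
Q_p(h)=\begin{cases}\frac34|h|^p,&1<p\le2,\\[2pt] \frac1{96}\big((1+|h|)^p-1-p|h|\big),&p>2.\end{cases}
$$

In both cases, $Q_p(h)\ge\min\{h^2,|h|\}/96$.

**Lemma 3.6 (Cost and benefit of a lie).** *Let $W\in[-1,1]$ have mass at least $3/4$ at $0$ and at least $1/96$ at each of $\pm1$. Let $|v|\le\omega\le1/24$, and put $\lambda(h)=(1+2vh+\omega^2h^2)^{1/2}$. For all $p>1$ and $h\in\mathbb R$,*

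$$
\mathbb E|W+h|^p\ge\mathbb E|W|^p+ph\,\mathbb E\psi_p(W)+Q_p(h),\qquad \lambda(h)^p\le1+pvh+2Q_p(h).
$$

*Proof.* By convexity, $|w+h|^p-|w|^p-ph\psi_p(w)\ge0$ for every $w$. Keep only the atom at $0$ when $p\le2$, and only the atom at $\operatorname{sgn}h$ when $p>2$. This proves the first inequality.

For the second, write $\lambda(h)=\|a+hb\|$ with $\|a\|=1$, $\|b\|=\omega$ and $\langle a,b\rangle=v$.

Suppose $p\le2$, and put $u=\omega|h|$. If $u\le1$, concavity of $x^{p/2}$ gives $\lambda^p\le1+pvh+u^p$. If $u\ge1$, then $\lambda^p\le4u^p$ and $|pvh|\le2u^p$. In either case, $\lambda^p-1-pvh\le6u^p\le2Q_p(h)$.

Suppose $p>2$. Then

$$
(\lambda^p)''\le p(p-1)\omega^2\lambda^{p-2}\le\omega^2p(p-1)(1+|h|)^{p-2}.
$$

Integrating twice gives $\lambda^p-1-pvh\le96\omega^2Q_p(h)\le2Q_p(h)$. ∎

**Theorem 3.7 (Thin sets have polylogarithmic price).** *If $P$ is thin, the tilted-error mechanism is $P$-SPIE. Consequently,*

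$$
R_d(P)\le C\,\gamma(P)^{-6}\log^8(2d).
$$

*Proof.* Proposition 3.5 gives the ratio. For incentives, condition on the scheme. Reports outside $S$ are ignored.

Suppose $i\in S$ has exponent $p\in P$ and reports $y_i$, while their true label is $y_i+t$. Put $\sigma=\sigma_i(y)$ and $\omega=\sigma_i(e_i)$. Honesty would give them loss $m_p\,\sigma_i(y+te_i)^p$.

If $\sigma=0$, the lie gives loss $|t|^p$, while honesty gives $m_p\omega^p|t|^p$. Otherwise put $h=t/\sigma$. Since $\sigma_i^2$ is quadratic, $\sigma_i(y+te_i)=\sigma\lambda(h)$ with $v=v_i$. We must show that

$$
\mathbb E|W+h|^p\ge m_p\lambda(h)^p,\qquad W\sim\mu_i .
$$

For $p>1$, Lemma 2.1 and (4) give $\mathbb E\psi_p(W)=vm_p$. By Lemma 3.6, the left side exceeds the right by at least $(1-2m_p)Q_p(h)\ge0$.

For $p\le1$, use subadditivity of $|\cdot|^p$. The atom at zero makes the left side at least $m_p+\frac34|h|^p-\frac14|h|^p$. The right side is at most $m_p(1+|h|)^p\le m_p+\frac14|h|^p$. ∎

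### 3.3 Finite sets: a logarithmic threshold

Both arguments are quantitative, so we can let the set of exponents grow with $d$.

**Corollary 3.8.** *Let $P_k$ consist of $k\ge2$ equally spaced points in $[3,4]$, including the endpoints. There are absolute constants $C'$ and $\kappa<1$ such that*

$$
d+1-4(d+1)^2\kappa^{k}\ \le\ R_d(P_k)\ \le\ C'\,4^{6k}\log^8(2d).
$$

*Proof.* Let $\chi$ map the strip $1<\operatorname{Re}z<4$ conformally onto the unit disc, with $\chi(2)=0$. Put $\kappa^2=\max_{[3,7/2]}|\chi|<1$. The function $\Phi$ in (2) has at least $k/2$ zeros in $[3,7/2]$. Dividing $\Phi\circ\chi^{-1}$ by their Blaschke factors gives $|\Phi(2)|\le2\kappa^k$. Apply Lemma 3.4 with $\eta=4\kappa^k$.

For the upper bound, distance in $C[0,1]$ dominates distance in $L^2[0,1]$. The classical formula for the latter (Borwein and Erdélyi, 1995, Section 4.2) gives

$$
\gamma(P_k)\ge\frac1{\sqrt3}\prod_{p\in P_k}\frac{|p-2|}{p+1}\ge\frac{4^{-k}}{\sqrt3}.
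$$

Now apply Theorem 3.7. ∎

## 4 Asking for the exponent

Theorem 3.1 uses the fact that agents with different exponents face the same lottery. We now let each agent report an exponent as well. The mechanism must then also deter joint lies about the label and the exponent.

**Theorem 4.1 (Eliciting risk attitudes).** *Let $1<a<b<\infty$ and $2\notin[a,b]$. Every design admits a mechanism that collects a label and an exponent in $[a,b]$ from each agent and has ratio $O_{a,b}(\log^8(2d))$. Reporting both truthfully minimizes each agent's expected loss, whatever the others report.*

*Proof.* We build a quadratic scoring rule (Brier, 1950) into the error law. Encode an exponent $p$ by $u=2^{-p}\in(0,\frac12)$. Let $f_u$ be the measure

$$
\tfrac1{12}\mathsf U+\tfrac1{24}\big((2-2u)\,\mathsf R_{1/2}+(1+u^2)\,\mathsf R_1\big),
$$

completed to a probability law by an atom at $0$. This atom has mass at least $3/4$. Let

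$$
\nu_u=\tfrac12(\delta_{1/2}-\delta_{-1/2})-u(\delta_1-\delta_{-1}).
$$

Then $|\nu_u|\le24f_u$ and $\int w\,d\nu_u=\frac12-2u$.

Put $\gamma_0=\min_{p\in[a,b]}|\frac12-2^{1-p}|\in(0,\frac12]$ and $\gamma=\gamma_0/(16b)$. Draw a $\gamma$-scheme. For an agent who reports $u'$, use (4) with $f_{u'}$ and $\nu_{u'}$, taking $m_2=\int w^2df_{u'}$. By (5), both $|v|$ and $|\theta|$ are at most $1/(768b)$. Hence $\mu_i\ge f_{u'}/2$, so Proposition 3.5 and Lemma 3.6 apply. This gives the ratio.

For incentives, use the notation in the proof of Theorem 3.7. The scales do not depend on reported exponents, and the case $\sigma=0$ is unchanged. Let the true exponent be $p$, with code $u$. Put $\Delta=u-u'$ and $m=\int|w|^pdf_u\le\frac14$. Direct calculation gives

$$
\mathbb E|W|^p=m+\frac{\Delta^2}{24},\qquad \mathbb E\psi_p(W)=v\Big(m+\frac{\Delta^2}{24}\Big)+2\theta\Delta .
$$

Lemma 3.6 and $|\Delta|\le1$ now yield

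$$
\mathbb E|W+h|^p-m\lambda(h)^p\ \ge\ \frac{\Delta^2}{24}+\frac{\min\{h^2,|h|\}}{192}-b\,(|v|+2|\theta|)\,|h\Delta| .
$$

The first two terms sum to at least $|h\Delta|/192$. The subtracted term is at most $|h\Delta|/256$. So no deviation is profitable. ∎

The exponent $2$ must be excluded. Fixing all exponent reports at $2$ would give a $\{2\}$-SPIE mechanism, whose worst-case ratio is at least $d+1$.

## 5 Conclusion and Discussion

For mechanisms that collect only labels, a fixed set of exponents has price either exactly $d+1$ or at most polylogarithmic in $d$. A Müntz–Szász condition decides which. Any amount of uncertainty within $(0,1]$ costs only polylogarithmic factors. An arbitrarily short interval above $1$ cancels the entire worst-case benefit of randomization.

We have not optimized the power of the logarithm, and we do not know whether every thin set has a price independent of $d$. Efficient implementations, and upper bounds for constrained coefficient sets, are also left open here.

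## A The measure associated with a thin set

The full Müntz theorem (Borwein and Erdélyi, 1996) concerns distinct positive reals $\lambda_j$. It states that $\operatorname{span}\{1,x^{\lambda_1},x^{\lambda_2},\dots\}$ is dense in $C[0,1]$ if and only if $\sum_j\lambda_j/(1+\lambda_j^2)=\infty$.

*Proof of Lemma 2.1.* Let the $\lambda_j$ be the numbers $p-1$ with $p\in P$ and $p>1$. Since $P$ is thin, there are at most countably many, none equals $1$, and the series converges. So some nonzero finite signed measure on $[0,1]$ annihilates $1$ and every $x^{\lambda_j}$.

Its restriction $\zeta$ to $(0,1]$ is nonzero and still annihilates every $x^{\lambda_j}$. The function $F(z)=\int x^zd\zeta$ is holomorphic for $\operatorname{Re}z>0$. By the Weierstrass approximation theorem, it is not identically zero.

Suppose $F(1)=0$. The density $g(x)=x^{-2}\int_{(0,x)}t\,d\zeta(t)$ is integrable on $(0,1]$, and Fubini's theorem gives

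$$
\int_0^1x^zg(x)\,dx=\frac{F(1)-F(z)}{z-1}=-\frac{F(z)}{z-1}.
$$

Replacing $\zeta$ by $g\,dx$ lowers the order of the zero at $1$ and keeps the other zeros. After finitely many steps, $F(1)\ne0$. Hence $\gamma(P)>0$.

By the Hahn–Banach theorem, some measure $\zeta$ of total variation $1$ annihilates every $x^{\lambda_j}$ and has $\int x\,d\zeta=\gamma(P)$. This value is the largest possible, so $\zeta$ has no atom at $0$. Take $\nu(B)=(\zeta(B)-\zeta(-B))/2$. ∎

## B Prescribing the error laws

We prove Proposition 3.5. Set

$$
\beta=\frac1{1536},\qquad \ell=\lceil\log_2(4d)\rceil,\qquad \varepsilon=\frac{c_0\gamma}{\ell^2},
$$

where $c_0>0$ is a sufficiently small absolute constant. Write $\|A\|_{\rm row}$ for the largest row norm of a matrix, and $\|a\|_\Sigma^2=a^\top\Sigma a$.

### B.1 Reduction to a fixed covariance

**Lemma B.1.** *Suppose the following holds for every design and every $\Sigma\succeq I/2$ with unit diagonal. There are a finite lottery over $\gamma$-schemes satisfying parts 1 and 2 of Proposition 3.5, and positive semidefinite quadratic forms $q_j$ vanishing on $L$, such that*

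$$
\mathbb E(y_j-Z_j)^2\le q_j(y),\qquad \mathbb E_{g\sim N(0,\Sigma)}\,q_j(g)\le\Gamma
$$

*for all $j$, all $y$, and all choices of the laws $\mu_i$. Then Proposition 3.5 holds with ratio $8\Gamma$.*

*Proof.* Call $F\succeq0$ a *cost matrix* if it vanishes on $L$ and some finite lottery satisfying parts 1 and 2 always has $\mathbb E\|Z-y\|^2\le y^\top Fy$. Cost matrices form a convex set.

Given a nonzero $Y\succeq0$, put

$$
Y'=Y+\frac{\operatorname{tr}Y}nI,\qquad D=\operatorname{diag}(Y'),\qquad \Sigma=\tfrac12\big(D^{-1/2}Y'D^{-1/2}+I\big).
$$

Apply the hypothesis to the design $D^{-1/2}X$ and the labels $D^{-1/2}y$, and scale back. Conditions (3) are invariant under this rescaling. The form $\sum_jD_{jj}\,q_j(D^{-1/2}y)$ defines a cost matrix $F$ with

$$
\operatorname{tr}(FY)\le\operatorname{tr}(FY')\le2\Gamma\operatorname{tr}D=4\Gamma\operatorname{tr}Y .
$$

If no cost matrix satisfied $F\prec8\Gamma I$, separation would give a nonzero $Y\succeq0$ with $\operatorname{tr}(FY)\ge8\Gamma\operatorname{tr}Y$ for every cost matrix. This contradicts the last display. Finally, a cost matrix $F\prec8\Gamma I$ vanishes on $L$, so $y^\top Fy\le8\Gamma\operatorname{OPT}(y)$. ∎

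Fix such a matrix $\Sigma$ from now on. Note that $\|a\|^2\le2\|a\|_\Sigma^2$.

### B.2 Choosing whose reports to use

Consider sets $S$ for which $X_S$ has rank $d$. We regard vectors in $\mathbb R^S$ as padded with zeros. For $j\notin S$, define

$$
\mathcal D(S)=\left|\det\begin{pmatrix}\Sigma_S&X_S\\X_S^\top&0\end{pmatrix}\right|>0,\qquad \pi(j\mid S)=\min_{a\in\mathbb R^S:\ X_S^\top a=x_j}\|e_j-a\|_\Sigma^2 .
$$

The minimizer solves $\Sigma_Sa+X_S\lambda=\Sigma_{Sj}$ and $X_S^\top a=x_j$. Its value is $\Sigma_{jj}-a^\top\Sigma_{Sj}-\lambda^\top x_j$, which is the Schur complement created by adding $j$ to the bordered matrix. Thus

$$
\mathcal D(S\cup\{j\})=\mathcal D(S)\,\pi(j\mid S).
$$

Choose $S$ to maximize $\varepsilon^{4|S|}\mathcal D(S)$. Put $s=|S|$ and $L_S=\operatorname{col}(X_S)$.

**Agents outside $S$ are predictable.** Maximality gives $\pi(j\mid S)\le\varepsilon^{-4}$. Let $a_j$ be the minimizer for $j\notin S$, and let $a_j=e_j$ for $j\in S$. For every $j$,

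$$
z_j=a_j^\top z_S\quad(z\in L),\qquad\|e_j-a_j\|_\Sigma\le\varepsilon^{-2},\qquad\|a_j\|_\Sigma\le2\varepsilon^{-2}. \tag{6}
$$

**Agents inside $S$ are not.** Let $f\in\mathbb R^S$ be orthogonal to $L_S$, with $f_i\ne0$. Then $X_{S\setminus\{i\}}$ has rank $d$, and maximality gives

$$
\|f/f_i\|_\Sigma^2\ge\pi(i\mid S\setminus\{i\})\ge\varepsilon^{-4}.
$$

So $|f_i|\le\varepsilon^2\|f\|_\Sigma$ for all $f\perp L_S$ and all $i\in S$.

Let the columns of $V$ form a basis of $L_S^\perp$ that is orthonormal for $\|\cdot\|_\Sigma$, and put $U=\Sigma_SV$. Then

$$
V^\top U=I,\qquad UU^\top\preceq\Sigma_S,\qquad\|U\|_{\rm row}\le1,\qquad\|V\|_{\rm row}\le\varepsilon^2. \tag{7}
$$

In particular, $s-d=\operatorname{tr}(V^\top U)\le\varepsilon^2s$, so $s\le2d$. If $s=d$, these matrices are empty, and $N$ and $r$ below are zero.

**A projection with small rows.** Define

$$
N=(V+\varepsilon^2U)(V^\top V+\varepsilon^2I)^{-1}V^\top .
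$$

By (7), $V^\top N=V^\top$. Hence $N^2=N$ and $\ker N=L_S$.

The matrix $V(V^\top V+\varepsilon^2I)^{-1}$ has operator norm at most $\sup_{t\ge0}t/(t^2+\varepsilon^2)=1/(2\varepsilon)$. The rows of $V+\varepsilon^2U$ have norm at most $2\varepsilon^2$. Also, $V(V^\top V+\varepsilon^2I)^{-1}V^\top$ is a contraction. Therefore

$$
\|N\|_{\rm row}\le\varepsilon,\qquad\|N^\top a\|\le\|a\|+\tfrac\varepsilon2\|U^\top a\|\le2\|a\|_\Sigma. \tag{8}
$$

### B.3 Small sets that absorb the constraints

**Lemma B.2.** *Let $J=4\ell/\beta^2$. There is a finitely supported random family of sets $A_t\subseteq S$ and matrices $B_t$, for $1\le t\le J$, such that in every realization:*

- *each agent belongs to at most $\beta J$ of the sets;*
- *the rows of $B_t$ outside $A_t$ vanish, and $I-B_t$ maps into $L_S$;*
- *$\|B_t\|_{\rm row}\le8\varepsilon\ell/\beta$.*

*Moreover, $\mathbb E\|B_t^\top a\|^2\le144\|a\|_\Sigma^2$ for all $a$ and $t$.*

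*Proof.* Put $\alpha=\beta/(2\ell)$. Let $D_1,\dots,D_\ell$ be diagonal matrices with independent entries, equal to $1/\alpha$ with probability $\alpha$ and to $0$ otherwise. Let $A$ be the union of their supports. Define

$$
E_0=N,\qquad E_l=N(I-D_l)E_{l-1},\qquad T=\sum_{l=1}^\ell D_lE_{l-1}.
$$

The rows of $T$ outside $A$ vanish. Since $NE_l=E_l$, telescoping gives $NT=N(I-E_\ell)$.

**Contraction.** We use the vector Hoeffding inequality (Pinelis, 1994, Theorem 3.5). For independent centered Euclidean vectors with $\|Y_j\|\le b_j$, it states that

$$
\mathbb P\Big(\Big\|\sum_jY_j\Big\|>u\Big(\sum_jb_j^2\Big)^{1/2}\Big)\le2e^{-u^2/2}.
$$

Given $E_{l-1}$, row $i$ of $E_l$ is such a sum, with $b_j=|N_{ij}|\,\|E_{l-1}\|_{\rm row}/\alpha$. So $\|E_l\|_{\rm row}\le\frac12\|E_{l-1}\|_{\rm row}$, except with probability at most $2s\,e^{-\alpha^2/(8\varepsilon^2)}$.

Take $J$ independent copies of the construction. Since $\alpha/\varepsilon\ge\beta\ell/(2c_0)$, all $J\ell$ contractions hold with probability at least $3/4$ when $c_0$ is small. Each agent lies in $A$ with probability at most $\beta/2$. By Hoeffding's inequality, some agent lies in more than $\beta J$ sets with probability at most $se^{-2\ell}\le1/4$. Condition on both good events, which together have probability at least $1/2$.

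In each copy, we now have $\|T\|_{\rm row}\le2\varepsilon/\alpha$ and $\|E_\ell\|_{\rm op}\le\sqrt s\,\varepsilon2^{-\ell}\le1/2$. Set $B=T(I-E_\ell)^{-1}$. Then $NB=N$ and $\|B\|_{\rm row}\le4\varepsilon/\alpha$. This proves the three listed properties.

**Second moments.** Before conditioning, for any fixed vector $b$,

$$
\mathbb E\|E_l^\top(I-D_{l+1})b\|^2\le\frac1\alpha\sum_jb_j^2\,\mathbb E\|E_l^\top e_j\|^2 .
$$

Take $b=N^\top a$, and use (8) and $\varepsilon^2/\alpha\le1/4$. Induction gives

$$
\mathbb E\|E_l^\top e_j\|^2\le4^{-l}\varepsilon^2,\qquad\mathbb E\|E_l^\top a\|^2\le4^{1-l}\|a\|_\Sigma^2 .
$$

Taking $b=a$ then gives $\mathbb E\|E_l^\top D_{l+1}a\|^2\le\frac92\,4^{-l}\|a\|_\Sigma^2$. By Minkowski's inequality, $\mathbb E\|T^\top a\|^2\le18\|a\|_\Sigma^2$. Conditioning costs a factor of at most $2$, and passing from $T$ to $B$ costs at most $4$. ∎

### B.4 An exact coupling

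Put $\Lambda=128\ln(2s^2/\beta)\ge256$.

**Lemma B.3.** *Let $\mathcal L\subseteq\mathbb R^S$ be a subspace. Suppose each agent lies in at most $\beta J$ of the sets $A_1,\dots,A_J$. Suppose each matrix $C_t$ has zero rows outside $A_t$, that $\|C_t\|_{\rm row}^2\le1/\Lambda$, and that $I-C_t$ maps into $\mathcal L$. Then any admissible laws $(\mu_i)_{i\in S}$ with mean vector $m$ are the marginals of a random vector $W\in m+\mathcal L$ such that, for all $a$,*

$$
\mathbb E\big(a^\top(W-m)\big)^2\le8\|a\|^2+\frac4J\sum_t\|C_t^\top a\|^2 .
$$

*Proof.* **An approximate coupling.** Let $\lambda_i$ be probability laws with $\frac12\mu_i\le\lambda_i\le\frac32\mu_i$, whose mean vector $b$ lies in $m+\mathcal L$. Admissibility gives $|b_i|\le3/8$.

Choose $t$ uniformly, and then draw independent coordinates $w_i$. For $i\notin A_t$, use the law $\lambda_i$. For $i\in A_t$, use the uniform law on $[b_i-\frac14,b_i+\frac14]$. Form

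$$
W^\circ=b+(I-C_t)(w-b).
$$

Call the draw a *success* if $\|C_t(w-b)\|_\infty\le1/4$, and in that case output $\widehat W=W^\circ$. Otherwise output $\widehat W=b+(I-C_1)u$, where $u$ is an independent uniform point of the cube $[-\frac1{4\sqrt s},\frac1{4\sqrt s}]^S$. In both cases, $\widehat W$ lies in $(m+\mathcal L)\cap[-1,1]^S$.

A single $w_i$ contributes at most $2/\sqrt\Lambda\le1/8$ to each entry of $C_t(w-b)$. So, even conditionally on $t$ and any one $w_i$, Hoeffding's inequality bounds the failure probability by

$$
\delta=2s\,e^{-\Lambda/128}=\beta/s .
$$

Let $\widehat\lambda_i$ be the law of $\widehat W_i$. On a success with $i\notin A_t$, we have $\widehat W_i=w_i$. The diagonal entries of $I-C_t$ are at least $1/2$. Hence $W_i^\circ$ has density at most $4$ when $i\in A_t$, and each coordinate of the fallback has density at most $4\sqrt s$. Lebesgue measure on $[-1,1]$ is at most $48\mu_i$. Therefore

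$$
(1-\beta)(1-\delta)\lambda_i\le\widehat\lambda_i\le\lambda_i+48\,(4\beta+4\sqrt s\,\delta)\,\mu_i .
$$

By the choice of $\beta$, this implies

$$
|\widehat\lambda_i-\lambda_i|\le\mu_i/4. \tag{9}
$$

The vector $W^\circ$ has mean $b$ and lies within distance $3s$ of $b$. The fallback lies within distance $\sqrt s$ of $b$. Each $w_i$ has variance at most $1$. It follows that

$$
\|\mathbb E\widehat W-b\|\le4\beta,\qquad\mathbb E\big(a^\top(\widehat W-b)\big)^2\le\|a\|^2+\frac1J\sum_t\|(I-C_t)^\top a\|^2. \tag{10}
$$

**Removing the error.** Start with $\mu^{(0)}=\mu$. At stage $k$, apply the approximate coupling to $\lambda^{(k)}=2\mu^{(k)}-\mu$, and set

$$
\mu^{(k+1)}=2\mu^{(k)}-\widehat\lambda^{(k)}=\mu+\lambda^{(k)}-\widehat\lambda^{(k)} .
$$

By induction and (9), the $\mu_i^{(k)}$ are probability laws with $|\mu_i^{(k)}-\mu_i|\le\mu_i/4$, and their mean vector lies in $m+\mathcal L$. So each $\lambda^{(k)}$ is a valid input. By (10), its mean vector is within distance $8\beta\le1$ of $m$.

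Unrolling the recursion gives $\mu=\sum_{k\ge0}2^{-k-1}\widehat\lambda^{(k)}$. Let $W$ be the output of stage $k$ with probability $2^{-k-1}$. Its marginals are exactly the $\mu_i$. The moment bound follows from (10) and two uses of $(x+x')^2\le2x^2+2x'^2$. ∎

Every step of this construction is measurable in the matrices $C_t$ and the laws $\mu_i$.

### B.5 Completing the proof

*Proof of Proposition 3.5.* Draw the family in Lemma B.2. Define

$$
r(y)=UV^\top y_S,\qquad K_{ij}=\frac1{4s}+\Lambda\sum_t(B_t)_{ij}^2 .
$$

By (7), $y_S-r\in L_S$. The row sums of $K$ are at most $\frac14+O(\varepsilon^2\ell^4)$, which is at most $\frac12$ for small $c_0$. With squares taken coordinatewise, define the scales by

$$
\sigma^2=\Big(\frac{96}\gamma\Big)^2\sum_{k\ge0}K^k\,r^2 .
$$

Each $\sigma_i^2$ is a positive semidefinite quadratic form that vanishes on $L$.

**This is a $\gamma$-scheme.** The term $k=0$ gives the first condition in (3). By (7), every entry of $UV^\top$ has absolute value at most $\varepsilon^2$. Hence $\sigma_i(e_i)\le96\sqrt2\,\varepsilon^2/\gamma\le\gamma/24$.

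**Realizing the laws.** If $r=0$, all scales vanish, and we put $\xi=0$. Otherwise all scales are positive, because $K$ has positive entries. Put

$$
C_t=\operatorname{diag}(\sigma)^{-1}B_t\operatorname{diag}(\sigma),\qquad\mathcal L=\operatorname{diag}(\sigma)^{-1}L_S .
$$

Since $\sigma^2\ge K\sigma^2$, we have $\|C_t\|_{\rm row}^2\le1/\Lambda$. Take $W$ from Lemma B.3, and set $\xi_i=\sigma_iW_i$.

In both cases, $\xi\in r+L_S$. So there is a unique $Z\in L$ with $Z_S=y_S-\xi$. This establishes parts 1 and 2.

**Accuracy.** Since $\mathbb E\xi=r$, Lemma B.3 gives, for every $a$,

$$
\mathbb E(a^\top\xi)^2\le(a^\top r)^2+\sum_i\sigma_i^2\Big(8a_i^2+\frac4J\sum_t(B_t^\top a)_i^2\Big). \tag{11}
$$

The right side is a quadratic form in $y$. It vanishes on $L$ and does not depend on the laws $\mu_i$.

For $y\sim N(0,\Sigma)$, the covariance of $r$ is $UU^\top\preceq\Sigma_S$. Thus $\mathbb E_y\,\sigma_i^2\le2(96/\gamma)^2$ for every realization of the $B_t$. Averaging over the $B_t$ with Lemma B.2, the right side of (11) has expectation $O(\gamma^{-2})\|a\|_\Sigma^2$.

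Finally, (6) gives

$$
y_j-Z_j=(y_j-a_j^\top y_S)+a_j^\top\xi .
$$

Let $q_j(y)$ be $2(y_j-a_j^\top y_S)^2$ plus twice the right side of (11) at $a=a_j$, averaged over the $B_t$. By (6), the hypothesis of Lemma B.1 holds with

$$
\Gamma=O(\gamma^{-2}\varepsilon^{-4})=O\big(\gamma^{-6}\log^8(2d)\big).
$$

Lemma B.1 completes the proof. ∎
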